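# Strong convergence forces asymptotic minimal norm selection in stable linear dynamics for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization produces trajectories that converge strongly to the minimal norm zero of a maximally monotone operator. We prove a converse in infinite-dimensional Hilbert spaces. We consider dynamics of arbitrary order or memory that depend linearly, through prescribed scalar coefficients, on a Yosida approximation with parameter bounded away from zero. We assume that the free motions converge and that the system is stable, in the sense that cocoercivity at a zero suffices to bound its trajectories. If such a system converges strongly to a zero for every operator that has one, then its limit from zero initial data is asymptotically the minimal norm zero: the relative error vanishes uniformly with the relative initial residual. For stable Newton-like inertial dynamics with vanishing damping and a nonnegative Tikhonov coefficient, the same hypothesis forces the limit to be exactly the minimal norm zero. These results follow from a dichotomy for weakly convergent systems, decided by one explicit number. We also deduce that a general Mann iteration which converges strongly to a fixed point for every nonexpansive map having one asymptotically selects the nearest fixed point.

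**Key Words.** monotone inclusion, Tikhonov regularization, Yosida regularization, strong convergence, minimal norm solution, inertial dynamics, Mann iteration

**AMS subject classification.** 34G25, 37N40, 45D05, 47H05, 47J26, 90C25.

## 1 Introduction

### 1.1 The dynamical systems and a model result

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space and $A$ denotes a maximally monotone operator on $\mathcal H$ whose set of zeros $S$ is nonempty. We write $x^*=\operatorname{proj}_S0$, $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$ and $A_\lambda=\lambda^{-1}(\mathrm{Id}-J_{\lambda A})$.

Boţ, Csetnek and László [9] studied the system

$$\text{(DIN-TIKH)}\qquad \ddot x+\gamma(t)\dot x+\beta\frac{d}{dt}A_{\lambda(t)}(x)+A_{\lambda(t)}(x)+\epsilon(t)x=0$$

with $\gamma(t)=\alpha t^{-q}$ and $\lambda(t)$ proportional to $t^{2q}$. They found two regimes: weak convergence to an unspecified zero, and strong convergence to $x^*$. Yet strong convergence concerns the way a limit is approached, whereas minimality of the norm concerns its location. Could other coefficients, a higher order or a memory term give the first property without the second? We show that, for stable linear dynamics, this is asymptotically impossible.

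In (DIN-TIKH) we allow any $\beta\ge0$ and any continuous $\gamma$, $\epsilon\ge0$ and $\lambda$ with $\inf\lambda>0$. We understand the equation as

$$\dot x=v-\beta g,\qquad \dot v=-\gamma v-\epsilon x-(1-\beta\gamma)g, \tag{1}$$

with $g(t)=A_{\lambda(t)}(x(t))$. Variation of constants turns it into an instance of

$$\text{(LIN)}\qquad x(t)=\xi_a(t)-\int_{t_0}^t h(t,\tau)A_{\lambda(\tau)}(x(\tau))\,d\tau,\qquad \xi_a(t)=\sum_{i=1}^n\xi_i(t)a_i .$$

Here $a\in\mathcal H^n$ collects the initial data. The scalar functions $h,\lambda,\xi_i$ depend on neither $A$ nor $a$. This form also covers linear equations of higher order. With step functions as coefficients, it covers the algorithms $x_k=x_0-\sum_{j<k}h_{kj}A_{\lambda_j}(x_j)$.

An *input* is a locally bounded, strongly measurable function $g$ on $[t_0,+\infty)$ with values in a real Hilbert space. Given initial data $a$ and a point $z$ in that space, set

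$$(Lg)(t)=\int_{t_0}^th(t,\tau)g(\tau)\,d\tau,\qquad x=\xi_a-Lg,\qquad y=x-\lambda g,$$

$$D_z=\langle g,y-z\rangle=\langle g,x-z\rangle-\lambda\|g\|^2 .$$

Trajectories of (LIN) correspond to inputs with $g(t)\in Ay(t)$ for all $t$. Along them, $y(t)=J_{\lambda(t)A}x(t)$ and $D_z\ge0$ for every $z\in S$.

**General assumption:**

- **(A1)** The functions $h,\lambda,\xi_i$ are Borel and locally bounded, and $\lambda_0:=\inf\lambda>0$.
- **(A2)** (Free motions converge.) Each $\xi_i$ has a finite limit at $+\infty$. There is a function $\kappa$ such that $h(t,\cdot)\to\kappa$ in $L^1([t_0,T])$ as $t\to+\infty$, for every $T$.
- **(A3)** (Stability.) There is $K>0$ such that every input with $D_z\ge0$ on $[t_0,+\infty)$ satisfies
$$\|x(t)-z\|^2\le K^2(\|z\|^2+\|a\|^2)\quad\text{for all }t\ge t_0.$$

Under (A1), Picard iteration gives a unique locally bounded measurable trajectory. We write $u_a=\lim_{t\to+\infty}\xi_a(t)$. Condition (A3) says that boundedness follows from the cocoercivity inequality at one zero. It holds in both regimes of [9] (Proposition 9).

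We call (LIN) *weakly convergent* if, for every $A$ and $a$, both $x(t)$ and $y(t)$ converge weakly to the same point $x_\infty\in S$. We call it *strongly convergent* if, for every $A$ and $a$, $x(t)$ converges in norm to a point $x_\infty\in S$. The second property implies the first, because resolvents are nonexpansive and fix $S$.

The following model result is drawn from Theorems 6 and 8.

**Theorem 1.**

*(i) Let* (LIN) *satisfy* (A1)–(A3) *and be strongly convergent. There is a function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that for every $A$ with $x^*\neq0$ the trajectory with $a=0$ satisfies*

$$\frac{\|x_\infty-x^*\|}{\|x^*\|}\le\omega\left(\frac{\|A_{\lambda_0}(0)\|}{\|x^*\|}\right).$$

*In particular, if $0\in\operatorname{dom}A$, the limit obtained for $\sigma A$ tends to $x^*$ as $\sigma\downarrow0$.*

*(ii) Let* (DIN-TIKH) *satisfy* (A3) *and be strongly convergent, and let $\beta\gamma(t)\le1$ for large $t$. Then every trajectory converges to $x^*$, for every $A$.*

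The asymptotic form of (i) cannot be avoided, since an algorithm may move its anchor during its first steps (Remark 12).

### 1.2 Related works

The trajectories of

$$\dot x(t)+Ax(t)+\epsilon(t)x(t)\ni0$$

converge strongly to $x^*$ when $\epsilon$ decreases to zero and is not integrable [12]. The discrete counterpart is Halpern's iteration [17, 22]. Second order versions for convex minimization appear in [1, 2], and critical Tikhonov exponents have recently been treated in [24]. For monotone inclusions, [9] builds on the Yosida regularized dynamics of [3, 4]. A recent second order Halpern-type method combines strong convergence with an $o(1/k)$ residual [23]. These works prescribe a regularization and derive strong convergence from it. Halpern [17] also gave necessary conditions on the coefficients of his iteration, in which the anchor is present by design.

In the other direction, strong convergence is known to fail for particular unregularized methods. Examples are due to Genel and Lindenstrauss [14] for averaged iterations, Baillon [5] for gradient flows, Güler [15] for the proximal point algorithm, and Bauschke and Tung [7, 8] for Cesàro means and FISTA. We use the Gaussian curve and the harmonic mesh of [7].

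We know of no earlier theorem that determines the limit of a method from the fact that it converges strongly. Here the kernel may change sign and have unlimited memory, and we assume neither an anchor nor Fejér monotonicity. The proofs first prescribe an input and then construct an operator whose trajectory stays close to the prescribed motion. The errors are measured by the enlargements of Burachik, Iusem and Svaiter [11].

The hypotheses do restrict the scope. Methods with coefficients that depend on the trajectory, such as [6, 16], are not of the form (LIN). Condition (A3), a form of the absolute stability of control theory, is not claimed for accelerated gradient dynamics or for the system of [10], whose energies use more than the inequality at one zero. We do not know whether (A3) can be removed from Theorem 1.

## 2 Consequences of stability

In Sections 2–4 we assume (A1)–(A3). For a measurable scalar function $m$, define

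$$\|m\|_*=\sup_{t\ge t_0}\left(\lambda(t)|m(t)|+\int_{t_0}^t|h(t,\tau)|\,|m(\tau)|\,d\tau\right).$$

This quantity is monotone in $|m|$ and countably subadditive. By (A1) and (A2),

$$\|\mathbf 1_{[t_0,T]}\|_*<+\infty,\qquad \lambda_0\sup|m|\le\|m\|_*,\qquad \int_{t_0}^{+\infty}|\kappa m|\le\|m\|_* .$$

A compactly supported input $m$ satisfies $(Lm)(t)\to\int\kappa m$. Thus $\kappa$ describes the permanent effect of an input. We measure this effect at late times by

$$\varrho(T)=\sup\left\{\int_T^{+\infty}|\kappa|m:\ m\ge0,\ \|m\|_*\le1\right\},\qquad \varrho=\lim_{T\to+\infty}\varrho(T)\in[0,1]. \tag{2}$$

**Lemma 2.** *Let $g$ be an input.*

*(i) If $D_z\ge0$, then $\|y-z\|\le\|x-z\|$ and $\|D_z\|_*\le4K^2(\|z\|^2+\|a\|^2)$.*

*(ii) Let $\hat g$ be a second input, with the same initial data and with associated functions $\hat x,\hat y$. If $\langle g-\hat g,y-\hat y\rangle\ge-m$ for a measurable $m\ge0$, then*

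$$\max\{\|x(t)-\hat x(t)\|,\ \|y(t)-\hat y(t)\|\}\le2K\|m\|_*^{1/2}\quad\text{for all }t\ge t_0.$$

*Proof.* (i) Put $N^2=K^2(\|z\|^2+\|a\|^2)$. We have

$$N^2\ge\|x-z\|^2=\|y-z\|^2+2\lambda D_z+\lambda^2\|g\|^2\ge4\lambda D_z. \tag{3}$$

This gives the first assertion and settles the case $N=0$.

Let $N>0$ and fix $t^*$. Set $\psi=(3N)^{-1}\operatorname{sgn}(h(t^*,\cdot))D_z$ on $[t_0,t^*]$, and $\psi=0$ afterwards. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-N,N]$ and vanishes outside $[-2N,2N]$. Let $x_2$ solve the scalar equation $x_2=-L(\psi\chi(x_2))$, and put $g_2=\psi\chi(x_2)$. By (3),

$$g_2(x_2-\lambda g_2)\ge-\frac23D_z-\frac{\lambda D_z^2}{9N^2}\ge-D_z .$$

Hence (A3) applies to the input $(g,g_2)$, the initial data $(a,0)$ and the point $(z,0)$. It gives $|x_2|\le N$, so $\chi(x_2)\equiv1$. Evaluating at $t^*$ yields $\int_{t_0}^{t^*}|h(t^*,\cdot)|D_z\le3N^2$. Together with (3), this proves (i).

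(ii) Put $M=\|m\|_*$, which we may assume finite. If $M=0$, apply (A3) and (3) to $g-\hat g$. Otherwise take the scalar input $g_2=-m/\sqrt M$ with zero initial data. Then $y_2\le\sqrt M$, so $g_2(y_2-2\sqrt M)\ge m$. Now apply (A3) and (3) to the input $(g-\hat g,g_2)$, zero initial data and the point $(0,2\sqrt M)$. ■

## 3 A variational inequality for the limit

The next result says, formally, that $x_\infty$ is the projection of $u_a-\int\kappa g$ onto $S$. It needs only weak convergence.

**Proposition 3.** *Let* (LIN) *be weakly convergent. For every trajectory and every $z\in S$, the function $\kappa\langle g,x_\infty-z\rangle$ is integrable and*

$$\langle x_\infty-u_a,x_\infty-z\rangle+\int_{t_0}^{+\infty}\kappa(t)\langle g(t),x_\infty-z\rangle\,dt\le0. \tag{4}$$

*Proof.* We may assume $d:=\|x_\infty-z\|>0$. Put $e=(x_\infty-z)/d$, $\varphi=\langle g,e\rangle$ and $D=D_{x_\infty}$. Since $d\varphi=D_z-D$, Lemma 2 gives

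$$\|\varphi\|_*<+\infty,\qquad \varphi\ge-D/d. \tag{5}$$

In particular, $\kappa\varphi$ is integrable. Set

$$p=\langle u_a,e\rangle-\int_{t_0}^{+\infty}\kappa\varphi,\qquad \zeta(t)=\langle y(t),e\rangle-p,\qquad \ell=\langle x_\infty,e\rangle-p .$$

Then $\zeta(t)\to\ell$, and the left-hand side of (4) equals $d\ell$. Suppose that $\ell>0$. We will turn the direction $e$ slowly back and forth and obtain an operator with a divergent trajectory.

**Choice of the angles and the times.** For $t\ge T\ge t_0$, define

$$r_T(t)=\langle\xi_a(t),e\rangle-\int_{t_0}^Th(t,\tau)\varphi(\tau)\,d\tau-p .$$

By (A2), $r_T(t)\to\int_T^{+\infty}\kappa\varphi$ as $t\to+\infty$. By (3) and (5), there is $M\ge1$ with $|\zeta(t)|\le M$ and $|r_T(t)|\le M$ for all $t\ge T\ge t_0$.

Fix $\Theta\in(0,1)$ with $2\ell(1-\cos\Theta)\le d$, and let $\delta=\Theta/N$ for a positive integer $N$. Let $(\theta_k)_{k\ge0}$ be the periodic sequence

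$$0,\ \delta,\ \dots,\ \Theta,\ \Theta-\delta,\ \dots,\ 0,\ \delta,\ \dots$$

Choose $t_0=T_0<T_1<\cdots\to+\infty$ so that the following hold for $j\ge1$, where $\eta_j=2^{-j}\delta/\|\mathbf 1_{[t_0,T_j]}\|_*$:

(a) $0\le\zeta\le2\ell$ on $[T_1,+\infty)$;

(b) $|r_{T_j}(t)|\le2^{-j}$ for $t\ge T_{j+1}$;

(c) for $t\le T_j$ and $t'\ge T_{j+1}$,
$$|\langle g(t),y(t')-x_\infty\rangle|+|\langle g(t'),y(t)-x_\infty\rangle|+M|\varphi(t')|\le\eta_j .$$

For (b), take $T_j$ with $\int_{T_j}^{+\infty}|\kappa\varphi|<2^{-j}$, and then take $T_{j+1}$ large.

For (c), note that $y-x_\infty$ and $g=(x-y)/\lambda$ are bounded and tend weakly to zero. It therefore suffices to show that $g$ and $y$ have relatively compact ranges on $[t_0,T_j]$. The function $x=\xi_a-Lg$ has this property, because $h$ is locally bounded and $g$ is an $L^1$ limit of simple functions on that interval. The property passes to $g$ and $y$ by continuity of $(\lambda,x)\mapsto A_\lambda x$.

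**The rotated input.** Work in $\mathcal H\oplus\mathbb Re^\perp$, where $e^\perp$ is a unit vector. Put

$$v_k=\cos\theta_k\,e+\sin\theta_k\,e^\perp,\qquad Q_kb=b+\langle b,e\rangle(v_k-e)\quad(b\in\mathcal H).$$

With $c_{kl}=1-\cos(\theta_k-\theta_l)\in[0,1-\cos\Theta]$, we have

$$\langle Q_kb,Q_lb'\rangle=\langle b,b'\rangle-c_{kl}\langle b,e\rangle\langle b',e\rangle. \tag{6}$$

Define $\hat g=Q_kg$ on $I_k=[T_k,T_{k+1})$, and keep the initial data $a$. Equivalently,

$$\hat g=g+\sum_{j\ge1}\varphi\mathbf 1_{[T_j,+\infty)}(v_j-v_{j-1}).$$

For $t\ge T_j$, the $j$-th term contributes $(\zeta(t)-r_{T_j}(t))(v_j-v_{j-1})$ to $\hat y(t)$. Hence, on $I_k$,

$$\hat y=pe+Q_k(y-pe)-w,\qquad w=\sum_{j=1}^kr_{T_j}\,(v_j-v_{j-1}). \tag{7}$$

By (b), $\|w\|\le(M+1)\delta\le2M\delta$. The vector $w$ lies in the plane spanned by $e$ and $e^\perp$, and the component of $\hat g$ in this plane has norm $|\varphi|$.

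**Approximate monotonicity.** Set

$$m=5M\delta|\varphi|+\sum_{j\ge1}\eta_j\mathbf 1_{[t_0,T_j]},\qquad\text{so that}\qquad \|m\|_*\le(5M\|\varphi\|_*+1)\delta .$$

Let $t\in I_k$ and $t'\in I_l$ with $k\le l$, and mark values at $t'$ with a prime. We claim that

$$\langle\hat g-\hat g',\hat y-\hat y'\rangle\ge-m-m'. \tag{8}$$

By (6) and (7), the left-hand side is at least

$$E-4M\delta(|\varphi|+|\varphi'|),\qquad\text{where}\quad E=\langle g-g',y-y'\rangle+c_{kl}(\varphi\zeta'+\varphi'\zeta).$$

If $l\le k+1$, then $c_{kl}\le\delta$, and the monotonicity of $A$ gives $E\ge-M\delta(|\varphi|+|\varphi'|)$.

If $l\ge k+2$, we use

$$\langle g-g',y-y'\rangle=D+D'-\langle g,y'-x_\infty\rangle-\langle g',y-x_\infty\rangle .$$

By (a), $0\le c_{kl}\zeta'\le d$, so (5) gives $D+c_{kl}\varphi\zeta'\ge0$. Then (c), with $j=k+1$, yields $E\ge-\eta_{k+1}$. This proves (8) in both cases. In the same way,

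$$\langle\hat g,\hat y-x_\infty\rangle=D+c_{k0}\varphi\ell-\langle\hat g,w\rangle\ge-m. \tag{9}$$

**The contradiction.** By (8) and (9), Lemma A.1 applies to the triples $(\hat y(t),\hat g(t),m(t))$ together with $(x_\infty,0,0)$. It provides a maximally monotone operator $B$ with $0\in Bx_\infty$. The trajectory of (LIN) for $B$ with initial data $a$ satisfies $\langle g_B-\hat g,y_B-\hat y\rangle\ge-m$. By Lemma 2(ii) and (7),

$$|\langle y_B(t),e^\perp\rangle-\zeta(t)\sin\theta_k|\le C\sqrt\delta\qquad(t\in I_k),$$

with $C$ independent of $N$. Choose $N$ so that $C\sqrt\delta<\frac13\ell\sin\Theta$. Both $\theta_k=0$ and $\theta_k=\Theta$ occur infinitely often, so $y_B$ has no weak limit. Since $\mathcal H\oplus\mathbb R$ is isometric to $\mathcal H$, this contradicts the weak convergence of (LIN). ■

## 4 Strong convergence and minimal norm selection

We now show that strong convergence requires $\varrho=0$. If $\varrho>0$, arbitrarily late and arbitrarily small inputs can produce a permanent unit displacement.

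**Lemma 4.** *Let $\varrho>0$. For every $T\ge t_0$ and $\sigma>0$ there is a function $m$, compactly supported in $[T,+\infty)$, such that*

$$0\le m\le\sigma,\qquad \int\kappa m=1,\qquad \|m\|_*\le3/\varrho .$$

*Proof.* Truncate a nearly optimal function in (2) and restrict it to $\{\kappa>0\}$ or to $\{\kappa<0\}$. For every $T$, this gives a function $m\ge0$, compactly supported in $[T,+\infty)$, with $\|m\|_*\le1$ and $|\int\kappa m|\ge\varrho/3$.

Suppose that the integral is negative for arbitrarily large $T$. Choose such functions $m_1,\dots,m_N$ with successive disjoint supports, so far apart that $Lm_i\le0$ on the support of $m_j$ whenever $i<j$. For the scalar input $g=-\sum_im_i$ with $a=0$, we have $y\le1$ wherever $g\neq0$. Thus $g(y-1)\ge0$, and (A3) gives $|x-1|\le K$. But $\lim x(t)\le-N\varrho/3$, which is impossible for large $N$.

The integral is therefore positive for all large $T$. After normalization, $\int\kappa m=1$, $\|m\|_*\le3/\varrho$ and $m\le3/(\varrho\lambda_0)$. The mean of sufficiently many such functions with disjoint supports is bounded by $\sigma$. ■

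With these inputs, the system can be made to follow prescribed curves.

**Proposition 5.** *Let $\varrho>0$. Let $(\delta_k)$ be positive and nonincreasing, with $\Delta^2:=\sum_k\delta_k^2<+\infty$. Let $z\in\mathcal H$, and let $(z_k)$ be a bounded sequence with $z_0=0$, $\|z_{k+1}-z_k\|\le\delta_k$ and*

$$\|z_{k+1}-b\|\le\|z_k-b\|\qquad\text{for all }k\text{ and all }b\in\{z\}\cup\{z_l:l>k\}. \tag{10}$$

*Then, for every $\eta>0$, there are a convex $\eta$-Lipschitz function $f$ minimized at $z$ and times $t_0=T_0<T_1<\cdots\to+\infty$ such that the trajectory for $A=\partial f$ and $a=0$ satisfies*

$$\|x(t)-z_k\|\le C\Delta\qquad\text{for }t\in[T_k,T_{k+1}).$$

*The constant $C$ depends only on $K$ and $\varrho$.*

*Proof.* Put $d_k=z_{k+1}-z_k$, $M=1+3/\varrho$ and $P=\delta_0(\operatorname{diam}\{z_k\}+M\delta_0)$. By (10),

$$\langle d_k,z_k-z\rangle\le0,\qquad \langle d_k,z_k-z_l\rangle\le0\quad(l\ge k). \tag{11}$$

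**The prescribed input.** Given $T_k$, choose $\sigma_k>0$ with

$$\sigma_k\delta_k\le2^{-k-1}\eta,\qquad P\sigma_k\|\mathbf 1_{[t_0,T_k]}\|_*\le\delta_k^2 .$$

Let $m_k$ be given by Lemma 4 for $T_k$ and $\sigma_k$. Since $(Lm_l)(t)\to1$ for every $l\le k$, we can choose $T_{k+1}\ge T_k+1$ beyond the support of $m_k$ so that

$$\Big\|\sum_{l\le k}(Lm_l)(t)\,d_l-z_{k+1}\Big\|\le\delta_{k+1}\qquad(t\ge T_{k+1}).$$

The input $\hat g=-\sum_km_kd_k$ with $a=0$ then satisfies

$$\|\hat x(t)-z_k\|\le M\delta_k,\qquad \|\hat y(t)-z_k\|\le M\delta_k\qquad(T_k\le t<T_{k+1}). \tag{12}$$

**The objective function.** Define

$$f(b)=\sum_{k\ge0}\sigma_k\max\{0,\ \langle d_k,z_k-b\rangle-M\delta_k^2\}.$$

This function is nonnegative, convex and $\eta$-Lipschitz, and $f(z)=0$ by (11).

Let $t\in[T_k,T_{k+1})$. By (11) and (12), the terms of index $l\le k$ vanish at $\hat y(t)$. Hence $f(\hat y(t))\le P\sum_{l>k}\sigma_l$. Since $0\le m_k\le\sigma_k$, we also have, for every $b\in\mathcal H$,

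$$f(b)\ge m_k(t)\big(\langle d_k,z_k-b\rangle-M\delta_k^2\big)\ge\langle\hat g(t),b-\hat y(t)\rangle-2M\delta_k^2m_k(t). \tag{13}$$

The trajectory for $\partial f$ satisfies $\langle g,y-\hat y\rangle\ge f(y)-f(\hat y)$. Combining this with (13) at $b=y(t)$ gives

$$\langle g-\hat g,y-\hat y\rangle\ge-m,\qquad m:=\sum_{l\ge0}\big(P\sigma_l\mathbf 1_{[t_0,T_l]}+2M\delta_l^2m_l\big).$$

Since $\|m\|_*\le(1+2M^2)\Delta^2$, Lemma 2(ii) and (12) complete the proof. ■

We can now prove the main theorem.

**Theorem 6.** *Let* (LIN) *satisfy* (A1)–(A3) *and be weakly convergent.*

*(i) (selection of the projection) If $\varrho=0$, there is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that every trajectory with $R:=\|a\|+\|x^*\|>0$ satisfies*

$$\|x_\infty-\operatorname{proj}_Su_a\|\le R\,\omega(\sigma/R),\qquad \sigma:=\sup_{t\ge t_0}\|A_{\lambda_0}(\xi_a(t))\| .$$

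*If $\kappa=0$ almost everywhere, then $x_\infty=\operatorname{proj}_Su_a$ for every $A$ and $a$.*

*(ii) (failure of strong convergence and of selection) If $\varrho>0$, then for every $\eta>0$ there are convex $\eta$-Lipschitz functions $f_1$ and $f_2$, each with a minimizer of norm $1$, such that for $a=0$:*

- *the trajectory for $\partial f_1$ does not converge strongly;*
- *the trajectory for $\partial f_2$ satisfies $\|x_\infty\|\ge2-\eta$.*

*In particular, every strongly convergent system satisfying* (A1)–(A3) *falls under (i).*

*Proof.* (i) Let $z=\operatorname{proj}_Su_a$. Below, $C$ depends only on the system, and $C_T$ may also depend on $T$. By (A3) at $x^*$ and the nonexpansiveness of the projection, $\|x_\infty\|+\|z\|\le CR$. Since $\langle z-u_a,x_\infty-z\rangle\ge0$, Proposition 3 gives

$$\|x_\infty-z\|^2\le\int_{t_0}^{+\infty}|\kappa|\,|\langle g,x_\infty-z\rangle| . \tag{14}$$

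This settles the case $\kappa=0$.

In general, $\|A_\lambda b\|$ is nonincreasing in $\lambda$ and $A_\lambda$ is $\lambda^{-1}$-Lipschitz. Hence $\|g\|\le\sigma+\lambda_0^{-1}\|Lg\|$, and Gronwall's lemma gives

$$\|g(t)\|\le C_T\sigma\qquad(t_0\le t\le T). \tag{15}$$

On $[T,+\infty)$ we use $|\langle g,x_\infty-z\rangle|\le D_z+D_{x_\infty}$, Lemma 2(i) and (2). Thus

$$\|x_\infty-z\|^2\le C_T\sigma R+C\varrho(T)R^2 .$$

The function $\omega(r)=\inf_T(C_Tr+C\varrho(T))^{1/2}$ has the required properties.

(ii) We apply Proposition 5 with

$$s_k=\sum_{l<k}\delta_l,\qquad z_k=\Gamma(s_k)-\Gamma(0),\qquad z=-\Gamma(0),$$

for two curves $\Gamma$ on the unit sphere. For both, $\|\Gamma(s)-\Gamma(s')\|$ is an increasing function of $|s-s'|$ and is at most $|s-s'|$. This ensures (10) and the bound on the increments.

**The Gaussian curve.** Following [7], take $\Gamma$ with $\langle\Gamma(s),\Gamma(s')\rangle=e^{-(s-s')^2/2}$. Such a curve is given by $\Gamma(s)=(2/\pi)^{1/4}e^{-(\cdot-s)^2}$ in $L^2(\mathbb R)$, which embeds isometrically into $\mathcal H$. Let $\delta_k=\delta/(k+1)$, with $\delta$ so small that $C\Delta\le1/2$. Since $s_k\to+\infty$,

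$$\liminf_{l\to+\infty}\|x(T_l)-x(T_k)\|\ge\sqrt2-1\qquad\text{for every }k.$$

So the trajectory does not converge strongly.

**The half circle.** Take $\Gamma(s)=\cos s\,e_1+\sin s\,e_2$ on $[0,\pi]$, with $e_1,e_2$ orthonormal. Let $\delta_k=\pi\delta(1-\delta)^k$, where $0<\delta<1$. Then $z_k\to-2e_1$ and $\Delta\le\pi\sqrt\delta$. Hence $\|x_\infty+2e_1\|\le C\pi\sqrt\delta$, which is at most $\eta$ for small $\delta$. ■

Theorem 1(i) is the case $a=0$. Its last assertion follows from $\|(\sigma A)_{\lambda_0}(0)\|\le\sigma\operatorname{dist}(0,A0)$.

Theorem 6 also shows a gap. For $a=0$, as the relative initial residual tends to zero, the worst value of $\|x_\infty\|/\|x^*\|$ either tends to $1$ or remains at least $2$. We do not claim that $\varrho=0$ implies strong convergence.

A Tikhonov term keeps pulling the trajectory away from $S$, which slows the decay of the residual. Every system in case (i) has this drawback.

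**Corollary 7.** *In case (i) of Theorem 6, fix $\eta>0$ and a closed convex set $S$ with nonempty interior and $0\notin S$. If $A$ has zero set $S$ and $\|A_{\lambda_0}(0)\|$ is small enough, then the trajectory with $a=0$ satisfies*

$$\int_{t_0}^{+\infty}|\kappa|\,\|g\|\le\eta,\qquad \liminf_{t\to+\infty}\int_T^t|h(t,\tau)|\,\|g(\tau)\|\,d\tau\ge\|x^*\|-\eta\quad\text{for every }T\ge t_0 .$$

*Proof.* Let $S$ contain the closed ball with center $z$ and radius $r>0$. Monotonicity gives $r\|g\|\le D_z$. By Lemma 2(i) and (15), for every $T$,

$$\int_{t_0}^{+\infty}|\kappa|\,\|g\|\le C_T\|A_{\lambda_0}(0)\|+\frac{4K^2\|z\|^2}{r}\varrho(T).$$

Choosing $T$ large proves the first estimate. The second follows from

$$\|x^*\|\le\liminf_{t\to+\infty}\|x(t)\|\le\int_{t_0}^T|\kappa|\,\|g\|+\liminf_{t\to+\infty}\int_T^t|h(t,\cdot)|\,\|g\| .\qquad ■$$

## 5 Newton-like inertial dynamics and Mann iterations

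For (DIN-TIKH), the initial data are $a=(x(t_0),v(t_0))$. The functions $\xi_1,\xi_2$ and $h(\cdot,\tau)$ solve

$$\ddot\phi+\gamma\dot\phi+\epsilon\phi=0, \tag{16}$$

and $h(\tau,\tau)=\beta$, $\partial_th(\tau,\tau)=1-\beta\gamma(\tau)$. For these systems the selection is exact.

**Theorem 8.** *Let* (DIN-TIKH) *satisfy* (A3) *and be strongly convergent, and let $\beta\gamma(t)\le1$ for large $t$. Then every solution of (16) tends to zero, and $x_\infty=x^*$ for every $A$ and all initial data.*

*Proof.* Taking $A=0$ shows that all solutions of (16) converge. Since $h(t,\tau)=\xi_1(t)c_1(\tau)+\xi_2(t)c_2(\tau)$ with continuous $c_1,c_2$, condition (A2) holds. By Theorem 6, $\varrho=0$.

Suppose that a solution $\phi_0$ tends to $1$. The solution space has dimension two, so some nontrivial solution $\psi$ tends to $0$. Their Wronskian never vanishes. Hence $\psi/\phi_0$ is eventually strictly monotone, and we may assume that $\psi$ is eventually positive.

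Choose $t_1$ with $\dot\psi(t_1)<0$ such that $\phi_0>0$, $\psi>0$ and $\beta\gamma\le1$ on $[t_1,+\infty)$. For large $c$, the solution $\phi=\phi_0+c\psi$ is positive there, tends to $1$, and satisfies $\dot\phi(t_1)\le0$. Since $\epsilon\ge0$, the function $\dot\phi(t)\exp\int_{t_1}^t\gamma$ is nonincreasing. Thus $\dot\phi\le0$ on $[t_1,+\infty)$.

Let $\tau\ge t_1$. The Wronskian $\phi\,\partial_th(\cdot,\tau)-\dot\phi\,h(\cdot,\tau)$ is nonnegative at $\tau$, and hence everywhere. So $h(\cdot,\tau)/\phi$ is nondecreasing, and

$$0\le h(t,\tau)\le\phi(t)\kappa(\tau)\qquad(t\ge\tau\ge t_1).$$

Apply Corollary 7 with $\eta=1/3$, $T=t_1$ and $A=\sigma(\mathrm{Id}-\operatorname{proj}_S)$, where $S$ is a half-space at distance $1$ from the origin and $\sigma$ is small. Together with the last inequality, it gives $2/3\le1/3$.

Hence all solutions of (16) tend to zero. Therefore $\kappa=0$ and $u_a=0$, and Theorem 6(i) gives $x_\infty=x^*$. ■

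We next verify stability in a range that contains the settings of [9, Theorems 2 and 7]. The energy is of the type used in [3, 4, 9], and the exponential weight also appears in [19].

**Proposition 9.** *Let $t_0>0$, $0<q\le1$, $\gamma(t)=\alpha t^{-q}$, $\lambda(t)=\mu t^{2q}$ and $t^{2q}\epsilon(t)\to0$. Put $\alpha_*=\alpha$ if $q<1$, and $\alpha_*=\alpha-1$ if $q=1$. If $\alpha_*>0$ and $\mu\alpha_*^2>1$, then* (DIN-TIKH) *satisfies* (A3).

*Proof.* Consider (1) with an input satisfying $D_z\ge0$. Put

$$V=t^qv,\quad G=t^{2q}g,\quad \alpha_t=\alpha-qt^{q-1},\quad \beta_t=\beta t^{-q},\quad \epsilon_t=t^{2q}\epsilon(t),$$

and let a prime denote $t^q\frac d{dt}$. Then $\alpha_t$ is nondecreasing with limit $\alpha_*$, we have $\langle G,x-z\rangle\ge\mu\|G\|^2$, and

$$x'=V-\beta_tG,\qquad V'=-\alpha_tV-(1-\alpha\beta_t)G-\epsilon_tx .$$

**Energy functional.** Let $b=\alpha_*/2$ and

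$$\mathcal E=\tfrac12\|V\|^2+b\langle V,x-z\rangle+\tfrac b2\alpha_t\|x-z\|^2 .$$

For large $t$, this is comparable to $\|V\|^2+\|x-z\|^2$. Almost everywhere,

$$\begin{aligned}\mathcal E'={}&-(\alpha_t-b)\|V\|^2-\big(1-(\alpha-b)\beta_t\big)\langle G,V\rangle-b\big(1-\tfrac{q\beta}t\big)\langle G,x-z\rangle\\&-\epsilon_t\langle x,V+b(x-z)\rangle+\tfrac b2\alpha_t'\|x-z\|^2 .\end{aligned}$$

Since $4b^2\mu>1$, the first line is at most $-c\|V\|^2$ for large $t$, with $c>0$. Moreover,

$$-\langle x,V+b(x-z)\rangle\le\tfrac1{2b}\|V\|^2+\tfrac b2\big(\|z\|^2-\|x-z\|^2\big).$$

Because $\epsilon_t\to0$, there are $t_1$ and $c_1,C>0$, depending only on the coefficients, such that

$$\mathcal E'\le\epsilon_t\big(\tfrac b2\|z\|^2-c_1\mathcal E\big)+C\alpha_t'\mathcal E\qquad\text{for almost all }t\ge t_1 .$$

Consequently, for $t\ge T\ge t_1$,

$$e^{-C(\alpha_t-\alpha_T)}\mathcal E(t)\le\max\Big\{\mathcal E(T),\ \frac{b\|z\|^2}{2c_1}\Big\}. \tag{17}$$

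On $[t_0,t_1]$, Gronwall's lemma applies because $\mu\|G\|\le\|x-z\|$. The two bounds together give (A3). ■

**Remark 10.** In the setting of Proposition 9, strong convergence requires $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt=+\infty$. Suppose that the integral is finite, and take the scalar free motion with $x(T)=1$ and $V(T)=0$. By (17), it is bounded on $[T,+\infty)$ uniformly in $T\ge t_1$. Since

$$\frac d{dt}(V+\alpha_tx)=(\dot\alpha_t-t^q\epsilon)x,$$

we have $V+\alpha_tx\ge\alpha_*/2$ on $[T,+\infty)$ when $T$ is large. If $x$ tended to zero, then $V'=-\alpha_tV-\epsilon_tx$ would give $V\to0$, a contradiction. By Theorem 8, the system is not strongly convergent. Thus weak convergence cannot be replaced by strong convergence in [9, Theorem 2].

Finally, consider Mann's general iteration [18], written as

$$x_{k+1}=\pi_kx_0+\sum_{j=0}^k\pi_{kj}Fx_j. \tag{18}$$

The weights are fixed and nonnegative, with $\pi_k+\sum_j\pi_{kj}=1$ and $\pi_{kk}>0$. The Krasnosel'skiĭ–Mann and Halpern iterations are special cases. Here neither (A2) nor (A3) needs to be assumed.

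**Theorem 11.** *Suppose that (18) converges strongly to a fixed point for every $x_0\in\mathcal H$ and every nonexpansive $F:\mathcal H\to\mathcal H$ that has one. Then the following hold.*

*(i) (selection) There is a function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that for all such $F$ and $x_0$ with $d:=\operatorname{dist}(x_0,\operatorname{Fix}F)>0$,*

$$\|x_\infty-\operatorname{proj}_{\operatorname{Fix}F}x_0\|\le d\,\omega\big(\|x_0-Fx_0\|/d\big).$$

*(ii) (slow residuals) Let $S$ be closed and convex with nonempty interior, and let $x_0\notin S$. For $F=(1-\sigma)\mathrm{Id}+\sigma\operatorname{proj}_S$ and all small $\sigma>0$,*

$$\sum_k\|x_k-Fx_k\|=+\infty .$$

*Proof.* By Minty's correspondence [20], the nonexpansive maps are exactly the maps $F=\mathrm{Id}-2A_1$ with $A$ maximally monotone, and $\operatorname{Fix}F$ is the zero set of $A$. Put $g_j=(x_j-Fx_j)/2$. Induction gives

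$$x_k=x_0-\sum_{j<k}h_{kj}g_j,\qquad 0\le h_{kj}\le2,$$

with coefficients independent of $F$. Set $h_{kj}=0$ for $j\ge k$. This is (LIN) with $t_0=0$, $\lambda=\xi_1=1$ and $h(t,\tau)=h_{\lfloor t\rfloor,\lfloor\tau\rfloor}$.

**Stability.** For an arbitrary input, $x$ is a step function that depends only on the means $g_j$ of $g$ over the intervals $[j,j+1)$. The inequality $D_z\ge0$ is equivalent to $\|x-2g-z\|\le\|x-z\|$, and it passes to these means by convexity. Induction in (18), with $x_j-2g_j$ in place of $Fx_j$, gives $\|x_k-z\|\le\|x_0-z\|$. Hence (A3) holds.

**Convergence of the free motions.** Let $(e_i)_{i\ge0}$ be orthonormal, $F_0b=\frac12\sum_i\langle b,e_i\rangle e_{i+1}$ and $x_0=e_0$. The last nonzero coordinate of the iterate $x_k$ has index $k$, and $x_k\to0$ by hypothesis. For fixed $j$, the point $x_j$ is therefore at positive distance from $\{0\}\cup\{x_k:k\ne j\}$. In $\mathcal H\oplus\mathbb R$, prescribe

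$$0\mapsto0,\qquad (x_j,0)\mapsto(F_0x_j,2\varepsilon),\qquad (x_k,\varepsilon h_{kj})\mapsto(F_0x_k,\varepsilon h_{kj})\quad(k\neq j).$$

Since $F_0$ is $\frac12$-Lipschitz and $0\le h_{kj}\le2$, this map is nonexpansive for small $\varepsilon>0$. By the Kirszbraun–Valentine theorem [21], it has a nonexpansive extension to the whole space. The iterates (18) of the extension from $(x_0,0)$ are $(x_k,\varepsilon h_{kj})$. They converge, so $\lim_kh_{kj}$ exists and (A2) holds.

Now translate so that $x_0=0$. Assertion (i) follows from Theorem 6. Assertion (ii) follows from Corollary 7 and the bound $h_{kj}\le2$. ■

**Remark 12.** The error term in Theorems 1(i) and 11(i) is needed. The iteration

$$x_{k+1}=\frac1{k+2}Fx_0+\frac{k+1}{k+2}Fx_k$$

has the form (18) and converges strongly to $\operatorname{proj}_{\operatorname{Fix}F}(Fx_0)$ by [22]. If $x_0=0$ and $F=2\operatorname{proj}_S-\mathrm{Id}$ for a half-space $S$ not containing $0$, its limit is $2x^*$.

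## A Appendix

The following lemma extends monotone sets in the presence of errors. Its proof adapts the classical arguments of Minty [20] and of Debrunner and Flor [13].

**Lemma A.1.** *Let $\mathcal X$ be a real Hilbert space. Let $(y_i,g_i,m_i)_{i\in I}$ be a nonempty family in $\mathcal X\times\mathcal X\times[0,+\infty)$ with $r:=\sup_i\|g_i\|<+\infty$ and*

$$\langle g_i-g_j,y_i-y_j\rangle\ge-m_i-m_j\qquad(i,j\in I). \tag{19}$$

*Then there is a maximally monotone operator $B$ on $\mathcal X$ such that*

$$\langle g-g_i,y-y_i\rangle\ge-m_i\qquad\text{whenever }g\in By\text{ and }i\in I.$$

*In particular, $g_i\in By_i$ whenever $m_i=0$.*

*Proof.* By Zorn's lemma, there is a maximal set $\mathcal G$ of pairs $(y,g)$ with $\|g\|\le r$ such that adding all the triples $(y,g,0)$ to the family preserves (19). From now on, let $i$ range over the enlarged family. Fix $x\in\mathcal X$ and define

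$$\Phi_i(g)=\langle g-g_i,x-g-y_i\rangle+m_i,\qquad C_i=\{g:\|g\|\le r,\ \Phi_i(g)\ge0\}.$$

Each $\Phi_i$ is concave and continuous, so $C_i$ is weakly compact. For a finite convex combination $\bar g=\sum_iw_ig_i$,

$$\sum_iw_i\Phi_i(\bar g)=\frac12\sum_{i,j}w_iw_j\big(\langle g_i-g_j,y_i-y_j\rangle+m_i+m_j\big)\ge0 .$$

Thus $\bar g\in C_i$ for some $i$ with $w_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $C_i$ have the finite intersection property. Hence they have a common point $g$, and the maximality of $\mathcal G$ gives $(x-g,g)\in\mathcal G$.

So $\mathcal G$ is the graph of a monotone operator $B$ for which $\mathrm{Id}+B$ is surjective. By Minty's theorem, $B$ is maximally monotone. The required inequalities hold by construction, and the last assertion follows from maximal monotonicity. ■
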